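\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fr}[2]{p[#1^{\langle #2\rangle}]}

\title{Stacking critical windows: tight bounds for the depth of\\ hierarchical sampling in diffusion models}
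\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sample from a mixture is noised and then denoised, the result can be a fresh sample from a cluster around it, with larger clusters at larger noise levels. \citet{LC24} proved this for mixtures of identity-covariance Gaussians whose means have norm $R$ and form a tree of height $O(\sqrt{\ln R})$. We determine how deep such a hierarchy can be. For $K$ components in $\R^d$ with means of norm at most $R$, and one noise level per level of the tree, the largest depth is, up to constant factors,
\[
\min\Bigl\{R^{1/3},\ \ d^{1/6}\ln\bigl(e+\tfrac{R}{\sqrt d}\bigr),\ \ (\ln K)^{1/3}\ln^{2/3}\bigl(e+\tfrac{R}{\ln K}\bigr),\ \ \ln K\Bigr\}.
\]
The depth can thus be polynomial in the radius and in the dimension, whereas arguments based on pairwise overlap of the components cannot certify more than $O(\ln R)$ levels.

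The construction is a superposition code. The matching impossibility result assumes nothing about the arrangement of the means. It rests on a dimension-free converse for the noising and denoising experiment: for any prior, a posterior sample in the Gaussian channel is nearly independent of the signal if and only if the observation is close in total variation to a single Gaussian.
\end{abstract}

\section{Introduction}

A diffusion model generates a sample by gradually removing noise, and it settles different features of the sample at different stages. One way to see this is to add a moderate amount of noise to a data point and let the model remove it. Coarse features survive and fine ones are drawn anew, and the change from one behavior to the other can be abrupt~\citep{SFW24}.

\citet{LC24} call these transitions \emph{critical windows} and analyze them for mixture models. Their last theorem places several windows in sequence. For a Gaussian mixture whose means form a well-separated tree, they find times $T_0<T_1<\cdots$ at which noising and denoising a leaf produces a sample from the leaf itself, then from its parent, then from its grandparent, and so on. In this sense the model is a hierarchical sampler.

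Their trees have height $O(\sqrt{\ln R})$ when the means have norm $R$. There is an apparent reason why one should not expect much more. The forward process shrinks all distances at the same exponential rate, so each level seems to need a length scale of its own, and there are only about $\ln R$ scales. Indeed \citet{LKC25} contrast the shallow hierarchies known for diffusion with those of autoregressive models, whose depth can be linear in the length of the sequence. This leads to our question:
\begin{center}
\emph{How many levels can the hierarchy of a diffusion model have?}
\end{center}
We answer it, up to constant factors, for identity-covariance Gaussian mixtures. As in \citet{LC24}, the reverse process runs in continuous time with the exact score.

\subsection{General framework}

Let $p=\sum_{i=1}^K w_i\,\cN(\mu_i,\Id)$ on $\R^d$, with $\norm{\mu_i}\le R$. For $S\subset[K]$, let $p^S$ be the normalized sub-mixture indexed by $S$. Draw a point from component $i$, run the forward process for time $t$, and run the reverse process of $p$ for time $t$. Write $\fr{i}{t}$ for the law of the result.

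A \emph{hierarchy of depth $H$} is a sequence of nested partitions of $[K]$, together with times $T_0<\dots<T_H$, such that $\fr{i}{T_\ell}$ is close in total variation (TV) to $p^{S_\ell(i)}$ for all $i$ and $\ell$. Here $S_\ell(i)$ is the cell containing $i$ in the $\ell$-th partition. Two conditions exclude levels that exist only on paper: each cell has at most half the weight of its parent, and the cell of a clean sample can be read from that sample. Definition~\ref{def:hierarchy} is the formal version. It keeps the conclusion of the hierarchy theorem of \citet{LC24} and drops the geometric hypothesis.

\subsection{Our contributions}

\paragraph{The optimal depth.} Our main result gives the trade-off between depth, radius, dimension and number of components.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
At any fixed small accuracy, the largest depth of a hierarchy is of order
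\begin{equation}\label{eq:Phi}
\Phi(R,d,K)\triangleq\min\Bigl\{R^{1/3},\ d^{1/6}\ln\bigl(e+\tfrac{R}{\sqrt d}\bigr),\ (\ln K)^{1/3}\ln^{2/3}\bigl(e+\tfrac{R}{\ln K}\bigr),\ \ln K\Bigr\}.
\end{equation}
\end{theorem}

\noindent Three special cases are worth stating.
\begin{itemize}[itemsep=0pt,leftmargin=*]
\item In terms of the radius alone, the height $\sqrt{\ln R}$ can be raised to $R^{1/3}$ and no further.
\item If $R=d^{a}$ for a constant $a>1/2$ and $K$ is unrestricted, the optimal depth is $\Theta(d^{1/6}\ln d)$. This is polynomial, but well short of the linear depth available to autoregressive models.
\item If $K$ is at most polynomial in $R$, the depth is $O(\ln R)$. Deep hierarchies need many components.
\end{itemize}

The exponents arise as follows. Measure squared lengths in units of the current noise, and call them energies. A choice among $B$ nearly orthogonal vectors becomes decodable when their energy reaches $\Delta=2\ln B$, and this transition takes time about $\Delta^{-1/2}$. To fit $h$ transitions into one unit of time we need $\Delta\approx h^2$ for each, so the total energy and the total entropy are both about $n=h^3$. The denoised sample must also be \emph{independent} of the starting component within its cell. This forces $n\lesssim\sqrt d$, since otherwise the norm of the noisy sample reveals the undecided part of the mean. It also forces $n\lesssim e^{2t}$, since otherwise that part leaks into the output. Together with $n\lesssim R^2e^{-2t}$, the last bound gives $n\lesssim R$.

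\paragraph{A converse for noising and denoising.} This calculation concerns one family of examples. An impossibility result must handle clusters of any shape, including clusters that have the same mean and differ only in high moments. The following theorem shows that there is essentially one way for the experiment to resample a cluster.

\begin{theorem}[Informal, see Theorem~\ref{thm:rigid}]
Let $U$ have any law on $\R^d$, let $Y=U+Z$ with $Z$ standard Gaussian, and let $U'$ be drawn from the posterior of $U$ given $Y$. Then $(U,U')$ is close in TV to an independent pair if and only if the law of $Y$ is close in TV to $\cN(c,\Id)$ for some $c$. The bounds do not depend on $d$ or on the law of $U$.
\end{theorem}

\noindent Each cell of a hierarchy therefore looks like a single Gaussian at its own noise level. This supplies the cells with centers, and the upper bound in Theorem~\ref{thm:informal} follows from the geometry of these centers.

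\section{Related work}

\paragraph{Comparison to \citet{LC24} and \citet{LKC25}.} These are the closest works, and the experiment and the notion of hierarchical sampling are taken from them. The second extends the first to general stochastic localization samplers and removes its distributional assumptions. Both give sufficient conditions, which require the noised initial component to be close in TV to the noised target cell. Their hierarchies meet this requirement through pairwise overlap of the components. For identity-covariance Gaussians, pairwise overlap certifies at most $O(\ln R)$ levels. Our deepest examples violate the requirement itself (Remark~\ref{rem:pairwise}). We know of no earlier upper bound on the depth that applies to the outcome of the experiment, apart from the trivial $\log_2K$.

\paragraph{Speciation and cascades.} \citet{BBBM24} locate the speciation time of a two-component mixture, and \citet{SFW24} study noising and denoising in the random hierarchy model. \citet{GBMB26} use methods of statistical physics to describe a cascade of speciations down the Parisi tree of a spin glass. These works analyze particular data models and do not optimize the number of levels. \citet{CW26}, building on a construction of Xun and Price, study a single window of width $\widetilde O(d^{-1/2})$ for random codes and its effect on query complexity.

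\paragraph{Superposition codes.} It is known that layered codes have several decoding thresholds. \citet{MGS10} and \citet{BS13} compute the resulting jumps of the minimum mean squared error for a fixed number of layers as the block length grows. Our construction borrows this mechanism, and its geometric power allocation follows the sparse superposition codes of \citet{JB14}. We need in addition that the number of layers grows at the optimal rate, and that the undecoded layers are resampled independently in TV, from every starting codeword. In the positive-rate regime of those analyses, a posterior sample remains correlated with the undecoded layers.

\paragraph{Detection versus recovery.} The I-MMSE formula of \citet{GSV05} relates the \emph{mean} overlap of two posterior samples to the relative entropy between the observation and pure noise. \citet{NZ20} use it to characterize all-or-nothing transitions for spread-out uniform priors on a sphere. Theorem~\ref{thm:rigid} is in a similar spirit, but its hypothesis is in TV, so it controls no moments and does not come with a center. Our change of measure uses the Gaussian identity behind the second moment method. The truncation in Appendix~\ref{app:block} is of the kind used in conditional moment arguments such as that of \citet{NZ20}.

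\section{Technical preliminaries}

\subsection{Probability and diffusion basics}

\paragraph{Probability notation.} Let $\gamma=\cN(0,\Id)$, with density $\varphi$. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide universal constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. We use $\TV(\cN(u,\Id),\cN(v,\Id))\le\norm{u-v}/2$. The affinity $\Aff(P,Q)=\int\sqrt{\D P\,\D Q}$ is multiplicative over products and satisfies $\TV^2\le1-\Aff^2$. We also use Lemma~1 of \citet{LM00}: for $Z\sim\gamma$, a nonzero matrix $M\succeq0$ and $s>0$,
\begin{equation}\label{eq:LM}
\Prob\bigl(\ip{Z}{MZ}\ge\operatorname{tr}M+2\norm{M}_F\sqrt s+2\norm{M}_\op s\bigr)\le e^{-s}.
\end{equation}

\paragraph{Diffusion model basics.} Let $I\sim w$ and $X_0\sim\cN(\mu_I,\Id)$, where all $w_i>0$. The forward process is $\D X_t=-X_t\,\D t+\sqrt2\,\D B_t$. For fixed $t$ we have $X_t=e^{-t}\mu_I+Z$, with $Z\sim\gamma$ independent of $I$. Write $p_t^S$ for the law of $X_t$ given $I\in S$.

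The reverse SDE is the time reversal of this process. Run from $X_t$ for time $t$, it returns a sample $X'$ from the conditional law of $X_0$ given $X_t$. We attach a label $I'$ so that $(I',X')$ and $(I,X_0)$ are conditionally i.i.d.\ given $X_t$. Gaussian conditioning gives
\begin{equation}\label{eq:output}
X'=\mu_{I'}+e^{-t}\bigl(X_t-e^{-t}\mu_{I'}\bigr)+\sqrt{1-e^{-2t}}\,G,
\end{equation}
with $G\sim\gamma$ independent of $(I,I',X_t)$. By definition $\fr{i}{t}=\law(X'\mid I=i)$.

\subsection{Main framework: hierarchies and their depth}

\begin{definition}\label{def:hierarchy}
An \textbf{$\epsilon$-hierarchy of depth $H$} for $p$ consists of partitions $\cP_0,\dots,\cP_H$ of $[K]$, each refining the next, and times $0\le T_0<\dots<T_H$ with the following properties. Here $S_\ell(i)$ is the cell of $\cP_\ell$ containing $i$.
\begin{enumerate}[itemsep=0pt]
\item (Branching) $w(S_{\ell-1}(i))\le\frac12w(S_\ell(i))$ for all $i$ and all $\ell\ge1$.
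\item (Visibility) Some function of $X_0$ equals $S_0(I)$ with probability at least $1-\epsilon$.
\item (Sampling) $\TV(\fr{i}{T_\ell},p^{S_\ell(i)})\le\epsilon$ for all $i$ and $\ell$.
\end{enumerate}
Let $H_\epsilon(R,d,K)$ be the largest depth of an $\epsilon$-hierarchy, over all mixtures of at most $K$ identity-covariance Gaussians in $\R^d$ with means of norm at most $R$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a universal $\epsilon_0>0$ such that for every $\epsilon\in(0,\epsilon_0]$ and all $R,d,K\ge C_\epsilon$,
\[
c_\epsilon\,\Phi(R,d,K)\le H_\epsilon(R,d,K)\le C\,\Phi(R,d,K),
\]
with $\Phi$ as in Eq.~\eqref{eq:Phi}. The lower bound is attained with equal weights. The upper bound holds even if the sampling condition is only required on average over $i\sim w$.
\end{theorem}

\noindent Sections~\ref{sec:rigid} and~\ref{sec:upper} prove the upper bound, and Section~\ref{sec:lower} proves the lower bound.

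\section{A converse theorem for noising and denoising}\label{sec:rigid}

In this section $\nu$ is any probability measure on $\R^d$. Let $U,\widetilde U\sim\nu$ and $Z\sim\gamma$ be independent. Put $Y=U+Z$, and let $U'$ be a conditionally independent copy of $U$ given $Y$. Let $q$ be the density of $Y$, and define
\[
L_c(y)\triangleq\frac{q(y)}{\varphi(y-c)},\qquad f(\nu)\triangleq\TV\bigl(\law(U,U'),\nu\otimes\nu\bigr).
\]

\subsection{Main result and proof}

\begin{theorem}\label{thm:rigid}
Let $\epsilon,\eta>0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $f(\nu)\le\epsilon$, then $\TV(q,\cN(c,\Id))\lesssim\epsilon^{1/8}$ for some $c$ in the closed convex hull of the support of $\nu$.
\item If $\TV(q,\cN(c,\Id))\le\eta$ for some $c$, then $f(\nu)\lesssim\eta^{1/4}$.
\end{enumerate}
\end{theorem}

\noindent Part (b) is not needed later and is proved in Appendix~\ref{app:converse}. Part (a) uses three lemmas. The first says that the overlap of $U$ and $U'$ can rarely be much smaller than $\ln L_c(Y)$.

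\begin{lemma}\label{lem:change}
Let $P=\law(U,U',Y)$ and $Q_c=\law(U,\widetilde U,U+\widetilde U-c+Z)$. Then
\[
\frac{\D P}{\D Q_c}(u,u',y)=\frac{e^{\ip{u-c}{u'-c}}}{L_c(y)},\qquad\text{and hence}\qquad \E\bigl[L_c(Y)\,e^{-\ip{U-c}{U'-c}}\bigr]=1.
\]
\end{lemma}
\begin{proof}
Translate so that $c=0$. With respect to $\nu\otimes\nu\otimes\D y$, the two densities are $\varphi(y-u)\varphi(y-u')/q(y)$ and $\varphi(y-u-u')$. Now use
\begin{equation}\label{eq:gauss}
\varphi(y-u)\,\varphi(y-u')=e^{\ip{u}{u'}}\,\varphi(y)\,\varphi(y-u-u').\qedhere
\end{equation}
\end{proof}

\noindent The other two, proved in Appendix~\ref{app:tails}, go in the opposite direction: a bound on $L_c$ gives moment bounds on a large part of $\nu$. For $\lambda\ge1$, set
\[
A(c,\lambda)\triangleq\bigl\{u:\ \Prob(L_c(u+Z)\le e^\lambda)\ge\tfrac12\bigr\}.
\]
By Markov's inequality,
\begin{equation}\label{eq:Abig}
\nu(A(c,\lambda))\ge1-2\,\Prob(L_c(Y)>e^\lambda).
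\end{equation}

\begin{lemma}\label{lem:tails}
For every $M\succeq0$ and $s\ge1$,
\[
\nu\bigl\{u\in A(c,\lambda):\ \ip{u-c}{M(u-c)}>200(\norm{M}_F\sqrt s+\norm{M}_\op s)\bigr\}\le4e^{\lambda-s}.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
Suppose $f(\nu)\le\epsilon$ and $A=A(c,\lambda)$ has $\nu(A)\ge1/2$. Then the covariance $\Sigma$ of $\nu_A\triangleq\nu(\cdot\mid A)$ satisfies $\norm{\Sigma}_F^2\lesssim\lambda+\epsilon\lambda^2$.
\end{lemma}

\noindent Together the lemmas improve any bound $\lambda$ on $\ln L_c$ to about $\sqrt\lambda+\sqrt\epsilon\,\lambda$, after a change of center. The best such bound must therefore be a constant.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(a)]
We may assume that $\epsilon$ is smaller than a universal constant.

\emph{Step 1: a constant bound.} Let $\lambda_*$ be the infimum of all $\lambda\ge1$ for which some $c$ satisfies $\Prob(L_c(Y)\le e^\lambda)\ge3/4$. It is finite. Take such a pair $(c,\lambda)$ with $\lambda\le2\lambda_*$, and put $A=A(c,\lambda)$. Then $\nu(A)\ge1/2$ by Eq.~\eqref{eq:Abig}. Let $c'$ and $\Sigma$ be the mean and covariance of $\nu_A$, let $\sigma=\norm{\Sigma}_F$, and let $W=\ip{U-c'}{U'-c'}$.

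Under $\nu_A\otimes\nu_A$, the function $\ip{u-c'}{u'-c'}$ has mean zero and second moment $\sigma^2$. Since $f(\nu)\le\epsilon$, the event $\mathcal B=\{U,U'\in A,\ W>20\sigma\}$ has probability at most $1/400+\epsilon$. Next let $\pi=\Prob(U\in A\mid Y)$. Then
\begin{equation}\label{eq:pi}
\E\pi=\nu(A),\qquad\operatorname{Var}\pi=\Prob(U,U'\in A)-\nu(A)^2\le\epsilon.
\end{equation}
By Chebyshev's inequality, Markov's inequality and Lemma~\ref{lem:change}, the three bounds
\[
\pi\ge\tfrac14,\qquad\Prob(\mathcal B\mid Y)\le\tfrac1{32},\qquad L_{c'}(Y)\,\E[e^{-W}\mid Y]\le10
\]
all hold with probability at least $1-16\epsilon-(0.08+32\epsilon)-0.1\ge3/4$. When they hold, $\Prob(W\le20\sigma\mid Y)\ge\pi^2-\frac1{32}\ge\frac1{32}$, and so $L_{c'}(Y)\le320e^{20\sigma}$. By the definition of $\lambda_*$ and Lemma~\ref{lem:cov},
\[
\lambda_*\le20\sigma+6\lesssim\sqrt{\lambda_*}+\sqrt\epsilon\,\lambda_*.
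\]
For small $\epsilon$ this gives $\lambda_*\lesssim1$, and then $\sigma\lesssim1$.

\emph{Step 2: passing to $\nu_A$.} Let $q_A$ and $P_A$ be the analogues of $q$ and $P$ for the prior $\nu_A$. We have $q_A/q=\pi/\E\pi$, so Eq.~\eqref{eq:pi} gives $\TV(q_A,q)\le\sqrt\epsilon$. The laws $P_A$ and $P(\cdot\mid U,U'\in A)$ agree conditionally on $Y$. Their $Y$-marginals have densities $\pi/\E\pi$ and $\pi^2/\E\pi^2$ with respect to $q$, so the two laws are within $O(\sqrt\epsilon)$ in TV. Under the second, $(U,U')$ is within $O(\epsilon)$ of $\nu_A\otimes\nu_A$. Hence $f(\nu_A)\le\epsilon_1\triangleq C\sqrt\epsilon$.

Replace $\nu$ by $\nu_A$, translate so that $c'=0$, and write $L=L_0(Y)$ and $W=\ip{U}{U'}$ for the new prior. It remains to show that $\TV(q,\gamma)\lesssim\epsilon_1^{1/4}$.

\emph{Step 3: from a constant bound to a small one.} Put $b=\epsilon_1^{-1/2}\ge2$. For every real $x$,
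\[
\min(e^{-x/2},b)\ge1-\frac x2+\frac{\min(x^2,1)}{10}-\frac{x^2}{b}.
\]
Indeed, $e^{-x/2}-1+x/2\ge\min(x^2,1)/10$, and the right side is at most $1.1+b/16\le b$. Let $m=\E\min(\ip{U}{\widetilde U}^2,1)$. Integrate the inequality at $x=\ip{U}{\widetilde U}$, and use $f(\nu)\le\epsilon_1$ on the bounded left side. This gives
\[
\E e^{-W/2}\ge1+m/10-\sigma^2/b-b\epsilon_1\ge1+m/10-O(\sqrt{\epsilon_1}).
\]
Let $V=L^{1/2}e^{-W/2}-L^{-1/2}$. Lemma~\ref{lem:change} and $\E[1/L]=1$ give $\E V^2=2-2\,\E e^{-W/2}$. Therefore $\E V^2+m/5\lesssim\sqrt{\epsilon_1}$. On $\{L\ge1\}$ we have
\[
1-1/L=(1-e^{-W/2})+L^{-1/2}V\le\min(|W|,1)+|V|.
\]
It follows that $\TV(q,\gamma)=\E(1-1/L)_+\le\sqrt{m+\epsilon_1}+\sqrt{\E V^2}\lesssim\epsilon_1^{1/4}$.
\end{proof}

\section{Bounding the depth of a hierarchy}\label{sec:upper}

Fix an $\epsilon$-hierarchy of depth $H\ge1$, with the sampling condition holding on average over $i\sim w$. Write $S_\ell=S_\ell(I)$. Let $\eta=C\epsilon^{1/8}$, with $C$ large enough for Lemma~\ref{lem:centers}, and choose $\epsilon_0$ so that $\epsilon,\eta\le10^{-4}$.

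\subsection{Every cell has a center}

\begin{lemma}\label{lem:centers}
Fix $\ell$ and let $(I',X')$ be the result of the experiment at time $T_\ell$. Let $(\tilde I,\widetilde X)$ be a conditionally independent copy of $(I,X_0)$ given $S_\ell$. Let $I''$ be a conditionally independent copy of $I$ given $(S_\ell,X_{T_\ell})$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $(I,I',X')$ is within $3\epsilon$ of $(I,\tilde I,\widetilde X)$ in TV. In particular $\Prob(S_\ell(I')\ne S_\ell)\le3\epsilon$.
\item $(I,I'')$ is within $6\epsilon$ of $(I,\tilde I)$ in TV.
\item There is a vector $c_\ell$, determined by $S_\ell$, with $\norm{c_\ell}\le R$ and $\E\,\TV(p_t^{S_\ell},\cN(e^{-t}c_\ell,\Id))\le\eta$ for all $t\ge T_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sampling condition says that $(I,X')$ is within $\epsilon$ of $(I,\widetilde X)$. Let $\beta_x=\law(I\mid X_0=x)$. Because $I\to X_0\to X_t$ is a Markov chain, the law of $I'$ given $(I,X')$ is $\beta_{X'}$. The law of $\tilde I$ given $(I,\widetilde X)$ is $\beta_{\widetilde X}$ conditioned on the cell $S_\ell$. This conditioning costs $\E[1-\beta_{X_0}(S_\ell)]$ in TV, which is the probability that two conditionally independent copies of $S_\ell$ given $X_0$ differ. By visibility it is at most $2\epsilon$. This proves (a). For (b), couple so that $I''=I'$ whenever $I'\in S_\ell$.

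For (c), let $\nu_S$ be the law of $e^{-T_\ell}\mu_I$ given $S_\ell=S$. By (b), $\E f(\nu_{S_\ell})\le6\epsilon$. Theorem~\ref{thm:rigid}(a) and Jensen's inequality give the claim at $t=T_\ell$. Data processing along the forward process gives it at later times.
\end{proof}

Let $x_\ell\triangleq e^{-T_\ell}(\mu_I-c_\ell)$ be the part of the mean that is undecided at level $\ell$.

\begin{lemma}\label{lem:radius}
There is a set $A_\ell\subset[K]$ with $w(A_\ell)\ge1-4\eta$ such that, for every cell $S\in\cP_\ell$, unit vector $v$ and $s\ge1$,
\begin{equation}\label{eq:subg}
\Prob\bigl(I\in A_\ell,\ \ip{v}{x_\ell}^2>400s\ \big|\ S_\ell=S\bigr)\le4e^{1-s}.
\end{equation}
Moreover, with probability at least $0.98$,
\[
\norm{x_\ell}^2\lesssim\min\{\sqrt d,\ e^{2T_\ell},\ R^2e^{-2T_\ell}\}.
\]
\end{lemma}
\begin{proof}
Write $t=T_\ell$. In each cell, apply Lemma~\ref{lem:tails} to $\nu_S$ with center $c=e^{-t}c_\ell$ and $\lambda=1$. Let $A_\ell$ consist of the labels whose scaled means lie in the corresponding sets $A(c,1)$. We always have $\Prob(L_c(Y)>e)\le2\,\TV(q,\cN(c,\Id))$, so Eq.~\eqref{eq:Abig} gives $w(A_\ell)\ge1-4\eta$. The choice $M=vv^\top$ gives Eq.~\eqref{eq:subg}. The choice $M=\Id$ gives $\norm{x_\ell}^2\lesssim\sqrt d$ with probability at least $0.99$. The bound $\norm{x_\ell}\le2Re^{-t}$ always holds.

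For the remaining bound, let $v$ be a unit vector, determined by $I$, with $\ip{v}{x_\ell}=\norm{x_\ell}$. Given $I$, the label $\tilde I$ is a fresh sample from its cell and $\widetilde X-\mu_{\tilde I}\sim\gamma$. By Eq.~\eqref{eq:subg}, both $\ip{v}{e^{-t}(\mu_{\tilde I}-c_\ell)}$ and $\ip{v}{\widetilde X-\mu_{\tilde I}}$ are $O(1)$ with probability at least $0.995$. By Lemma~\ref{lem:centers}(a), the same holds for $(I',X')$ with probability at least $0.994$. Substituting $X_t=e^{-t}\mu_I+Z$ into Eq.~\eqref{eq:output} gives
\[
e^{-t}\norm{x_\ell}=\ip{v}{X'-\mu_{I'}}+e^{-t}\ip{v}{e^{-t}(\mu_{I'}-c_\ell)}-\ip{v}{e^{-t}Z+\sqrt{1-e^{-2t}}\,G}.
\]
The last term is standard normal. So $\norm{x_\ell}\lesssim e^t$ with probability at least $0.99$.
\end{proof}

\subsection{The cost of a short gap}

For $1\le\ell\le H$, define the gap $\delta_\ell\triangleq T_\ell-T_{\ell-1}$ and the energy $\Delta_\ell\triangleq e^{-2T_\ell}\norm{c_\ell-c_{\ell-1}}^2$.

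\begin{lemma}\label{lem:gap}
If $\delta_\ell\le1$, then $\Prob(\Delta_\ell\ge10^{-4}\delta_\ell^{-2})\ge1/4$.
\end{lemma}
\begin{proof}
Let $O_t=e^{-t}(c_{\ell-1}-c_\ell)+Z$, and let $a(t)$ be the optimal probability of guessing $S_{\ell-1}$ from $(S_\ell,O_t)$. For $t\ge T_{\ell-1}$, Lemma~\ref{lem:centers}(c) shows that $(S_{\ell-1},O_t)$ is within $\eta$ of $(S_{\ell-1},X_t-e^{-t}c_\ell)$. So $a(t)$ is within $\eta$ of the optimal probability of guessing $S_{\ell-1}$ from $(S_\ell,X_t)$.

By Lemma~\ref{lem:centers}(a) at level $\ell-1$, we get $a(T_{\ell-1})\ge1-3\epsilon-\eta$. Let $(\pi_S)$ be the posterior of $S_{\ell-1}$ given $(S_\ell,X_{T_\ell})$. By Lemma~\ref{lem:centers}(b) and branching,
\[
\bigl(\E\max_S\pi_S\bigr)^2\le\E\sum_S\pi_S^2=\Prob\bigl(S_{\ell-1}(I'')=S_{\ell-1}\bigr)\le\tfrac12+6\epsilon.
\]
Hence $a(T_{\ell-1})-a(T_\ell)\ge0.28$. On the other hand, given $S_{\ell-1}$, the means of $O_{T_{\ell-1}}$ and $O_{T_\ell}$ are at distance $(e^{\delta_\ell}-1)\sqrt{\Delta_\ell}\le2\delta_\ell\sqrt{\Delta_\ell}$. So $\E\min(1,\delta_\ell\sqrt{\Delta_\ell})\ge0.28$, which implies the claim.
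\end{proof}

The next two lemmas charge this energy to the entropy of the label and to the radius of the cell.

\begin{lemma}\label{lem:entropy}
$\sum_{\ell=1}^H\delta_\ell^{-2}\lesssim\ln K$.
\end{lemma}
\begin{proof}
Consider a cell of $\cP_\ell$. Index its children by $a$. Let $\omega_a\le1/2$ be their relative weights, and let $v_a$ be the value of $e^{-T_\ell}(c_{\ell-1}-c_\ell)$ on child $a$. By Lemma~\ref{lem:centers}(c) at levels $\ell-1$ and $\ell$, the mixture $\sum_a\omega_a\cN(v_a,\Id)$ is within $2\eta$ of $\gamma$, on average over the cell.

Call $a$ \emph{far} if $\norm{v_a}^2>80\ln(1/\omega_a)$. Let $D$ be the union over far $a$ of the half-spaces $\{y:\ip{y}{v_a}\ge\norm{v_a}^2/2\}$. Then $\gamma(D)\le\sum_a\omega_a^{10}\le2^{-9}$, while $\cN(v_a,\Id)$ gives $D$ mass at least $1/2$ for each far $a$. So $S_{\ell-1}$ is far with probability at most $2(2^{-9}+2\eta)\le1/20$.

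If $\delta_\ell\le1$, Lemma~\ref{lem:gap} now shows that $\ln\frac{w(S_\ell)}{w(S_{\ell-1})}\gtrsim\delta_\ell^{-2}$ with probability at least $1/5$. If $\delta_\ell>1$, this always holds, by branching. Take expectations and sum over $\ell$. The left sides add up to at most $\E\ln(1/w(S_0))\le\ln K$.
\end{proof}

For an integer $k\ge0$, let $h_k$ be the number of $\ell$ with $T_{\ell-1},T_\ell\in[k,k+1)$. These gaps sum to at most $1$, so their inverse squares sum to at least $h_k^3$. Thus
\begin{equation}\label{eq:cubes}
\sum_kh_k^3\lesssim\ln K.
\end{equation}

\begin{lemma}\label{lem:energy}
$h_k^3\lesssim1+n_k$, where $n_k\triangleq\min\{\sqrt d,\ e^{2k},\ R^2e^{-2k}\}$.
\end{lemma}

\noindent The energies of successive levels should add, by Pythagoras. However, each level is exceptional with a small constant probability, so we cannot take a union bound over levels. We instead compare each good level with all later ones, which lets us skip the bad levels.

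\begin{proof}
Let $h=h_k\ge1$, and consider the $h+1$ levels whose times lie in $[k,k+1)$. Call such a level $\ell$ \emph{good} if $\norm{x_\ell}^2\le Cn_k$ and, for each later level $r$ among them,
\[
|\ip{x_\ell}{c_\ell-c_r}|\le C\sqrt{\ln(2h)}\,\norm{c_\ell-c_r}.
\]
The vectors $c_\ell-c_r$ are determined by $S_\ell$. By Lemma~\ref{lem:radius} and a union bound over $r$ in Eq.~\eqref{eq:subg}, each level is good with probability at least $0.95$.

Put $F_\ell=e^{-2k}\norm{\mu_I-c_\ell}^2$. If $\ell$ is good, $r>\ell$ and $\rho=e^{-k}\norm{c_\ell-c_r}$, then expanding the square gives
\begin{equation}\label{eq:pyth}
F_r-F_\ell\ge\rho^2-O(\sqrt{\ln(2h)})\,\rho\ge\rho^2/2-O(\ln(2h)).
\end{equation}
When $r=\ell+1$ we have $\rho^2\ge\Delta_{\ell+1}$.

At least $h/2$ of the gaps satisfy $\delta_\ell\le2/h$. For each of these, Lemma~\ref{lem:gap} shows that with probability at least $0.15$, both $\ell-1$ and $\ell$ are good and $\Delta_\ell\gtrsim h^2$. Fix a value of $I$ for which this happens for at least $0.075h$ gaps. Sum Eq.~\eqref{eq:pyth} over successive good levels. Since $0\le F_\ell\lesssim n_k$ at every good level, we obtain $h^3\lesssim n_k+h\ln(2h)$, and the claim follows.
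\end{proof}

\subsection{Summing over scales}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Some label has weight at least $1/K$, so branching gives $H\le\log_2K$.

If $t\ge\ln(2R)$, every $p_t^{\{i\}}$ is within $1/4$ of $\gamma$. Cells of $\cP_{H-1}$ have weight at most $1/2$, so $S_{H-1}$ cannot then be guessed from $X_t$ with probability above $3/4$. By Lemma~\ref{lem:centers}(a), $T_{H-1}<\ln(2R)$. Therefore
\[
H\le\sum_{0\le k\le\ln(2R)}(1+h_k).
\]
Fix $n\ge1$. By Lemma~\ref{lem:energy} and two geometric series, the indices $k$ with $\min(e^{2k},R^2e^{-2k})\le n$ contribute $O(n^{1/3})$ to this sum. The other indices satisfy $\frac12\ln n<k<\ln R-\frac12\ln n$, so there are $O(\ln(e+R/n))$ of them. We make three choices of $n$.

With $n=R$ there are no other indices, and $H\lesssim R^{1/3}$. With $n=\sqrt d$, each other index contributes $O(d^{1/6})$, and $H\lesssim d^{1/6}\ln(e+R/\sqrt d)$. With $n=\ln K$ and $\lambda=\ln(e+R/n)$, H\"older's inequality and Eq.~\eqref{eq:cubes} give $H\lesssim\lambda+n^{1/3}\lambda^{2/3}$. If $\lambda\le n$, the first term is at most the second. If $\lambda>n$, we already have $H\lesssim n\le n^{1/3}\lambda^{2/3}$.
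\end{proof}

\section{Hierarchies of optimal depth}\label{sec:lower}

The mixture will be a product of $h$ blocks. Each block carries $J$ levels whose amplitudes differ by factors of $100$. The blocks are staggered so that their thresholds interleave.

\subsection{One block}

Let $B$ be an integer larger than a universal constant, and put
\[
\Delta=2\ln B,\qquad m=\lceil\Delta^{5/2}\rceil,\qquad\zeta=10/\sqrt\Delta.
\]
Random codebooks have the two properties we need; see Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There are unit vectors $u_{j,b}\in\R^m$, for $j\ge1$ and $b\in[B]$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $|\ip{u_{j,b}}{u_{k,b'}}|\le2^{|j-k|}/\sqrt\Delta$ whenever $(j,b)\ne(k,b')$.
\item $\frac1B\sum_b\exp(\min\{\ip{u_{j,b}}{v},\Delta/8\})\le1+\zeta$ for every $j$ and every $v$ with $\norm v\le3\Delta$.
\end{enumerate}
\end{lemma}

Let $\alpha_1,\dots,\alpha_J>0$ satisfy $\alpha_{j+1}=100\alpha_j$. Give a label $a\in[B]^J$ the signal $s(a)=\sum_j\alpha_ju_{j,a_j}$, and put the uniform prior on labels. We say that the block is \emph{cut at $j_*\in\{0,\dots,J\}$ with margin $g$} if $\alpha_j\le\sqrt\Delta-g$ for all $j\le j_*$ and $\alpha_j\ge\sqrt\Delta+g$ for all $j>j_*$.

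Fix a label $a$ and let $x=\sum_{j\le j_*}\alpha_ju_{j,a_j}$. We compare two laws for a pair $(a',Y)$.
\begin{itemize}[itemsep=0pt,leftmargin=*]
\item Under $P_a$, $Y=s(a)+Z$, and $a'$ is drawn from the posterior given $Y$.
\item Under $Q_a$, $a'$ is uniform among the labels that agree with $a$ above $j_*$, and $Y=s(a')+x+Z$ with $Z$ independent of $a'$.
\end{itemize}

\begin{lemma}\label{lem:block}
If the block is cut at $j_*$ with margin $g\in[100,\sqrt\Delta]$, then for every label $a$,
\[
1-\Aff(P_a,Q_a)\lesssim\Delta^{-1/2}+e^{-g^2/32}.
\]
\end{lemma}

\noindent The proof, in Appendix~\ref{app:block}, is a truncated first moment bound for the density ratio of Lemma~\ref{lem:change}. We use the affinity because adding TV errors over the blocks would cost a polynomial factor in the dimension.

\subsection{Interleaving the blocks}

\begin{theorem}\label{thm:construction}
For every $\epsilon\in(0,1)$ and all integers $h,J\ge1$, there is an equal-weight mixture of identity-covariance Gaussians with an $\epsilon$-hierarchy of depth $hJ$ and
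\[
R\le C_\epsilon h^3100^J,\qquad d\le C_\epsilon h^6,\qquad\ln K\le C_\epsilon h^3J.
\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be a large constant depending on $\epsilon$. Take $B=\lceil e^{\Gamma h^2/2}\rceil$, so that $\Gamma h^2\le\Delta\le2\Gamma h^2$. Put $H=hJ$ and
\[
\delta=\frac{\ln100}{h},\qquad t_0=\ln\bigl(\Gamma\sqrt{h\Delta}\bigr),\qquad\theta_\ell=t_0+\ell\delta,\qquad T_\ell=\theta_\ell+\delta/2\qquad(0\le\ell\le H).
\]
The labels are $a\in[B]^H$, and the space is $(\R^m)^h$. For $\beta\in[h]$, the $\beta$-th block of $\mu_a$ is
\[
\sqrt\Delta\,\sum_{j=1}^Je^{\theta_{\ell(j,\beta)}}\,u_{j,\,a_{\ell(j,\beta)}},\qquad\text{where }\ell(j,\beta)=(j-1)h+\beta.
\]
Then $d=hm$, $\ln K=hJ\Delta/2$ and $\norm{\mu_a}\le2\Gamma h\Delta\,100^J$, as required. Let $S_\ell(a)$ be the set of labels that agree with $a$ in all digits above $\ell$. Branching is immediate.

Fix $\ell$ and $t=T_\ell$. In $X_t$, digit $r$ has amplitude $\sqrt\Delta\,e^{\theta_r-t}$, which is below $\sqrt\Delta$ exactly when $r\le\ell$. Let $\tau_\beta=\min_j|\theta_{\ell(j,\beta)}-t|$. Since $|e^y-1|\ge\frac12\min(|y|,1)$, block $\beta$ is cut between the digits $r\le\ell$ and the digits $r>\ell$, with margin
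\[
g_\beta=\tfrac12\sqrt\Delta\,\min(\tau_\beta,1)\in\bigl[\tfrac12\sqrt\Gamma,\sqrt\Delta\bigr].
\]
Each $\tau_\beta$ equals $(k-\frac12)\delta$ for an integer $k\ge1$, and each $k$ occurs for at most two blocks. Hence
\[
\sum_{\beta=1}^h\bigl(\Delta^{-1/2}+e^{-g_\beta^2/32}\bigr)\le\Gamma^{-1/2}+he^{-\Gamma h^2/128}+2\sum_{k\ge1}e^{-\Gamma(k-1/2)^2/128}.
\]
This tends to zero as $\Gamma\to\infty$, uniformly in $h$, $J$ and $\ell$.

The prior, the noise and the posterior all factor over the blocks. So for large $\Gamma$, Lemma~\ref{lem:block} shows that given $I=a$, the law of $(I',X_t)$ is within $\epsilon/2$ in TV of the following law: $I'$ is uniform on $S_\ell(a)$, and $X_t=e^{-t}\mu_{I'}+x+Z$ with $Z$ independent of $I'$. Here $x$ is determined by $a$, and $\norm x^2\le2h\Delta$. Under this law, Eq.~\eqref{eq:output} produces a sample of $p^{S_\ell(a)}$ translated by $e^{-t}x$. As $\norm{e^{-t}x}\le\sqrt2/\Gamma$, the sampling condition holds for large $\Gamma$.

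Finally, at $\ell=0$ we have shown that $I'=I$ with probability at least $1-\epsilon/2$. Since $I'$ is a randomized function of $X_0$, visibility follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $N=\ln K$ and $\lambda=\ln(e+R/N)$, and set
\[
n=\max\{1,\min(R,\sqrt d,N/\lambda)\},\qquad J_0=\min\{\ln(e+R/n),\,N/n\}\ge1.
\]
We claim that $n^{1/3}J_0\ge\Phi$. If $N<\lambda$, then $n=1$ and $J_0=N$. Otherwise $n\le N/\lambda$, so $n^{1/3}\cdot N/n\ge N^{1/3}\lambda^{2/3}$. In that case $n^{1/3}\ln(e+R/n)$ is also at least the first, second or third term of Eq.~\eqref{eq:Phi}, according to whether $n$ is $R$, $\sqrt d$ or $N/\lambda$. This proves the claim.

For $\kappa\le1/10$, take $h=\max(1,\lfloor\kappa n^{1/3}\rfloor)$ and $J=\max(1,\lfloor\kappa J_0\rfloor)$. Then $hJ\ge\kappa^2\Phi/4$. Using $h^3\le1+\kappa^3n$, $100^J\le100\sqrt{e+R/n}$ and $nJ_0\le N$, we get
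\[
h^3100^J\le100\bigl(\sqrt{e+R}+4\kappa^3R\bigr),\qquad h^6\le1+\kappa^6d,\qquad h^3J\le1+3\kappa N.
\]
If $\kappa$ is small and $R,d,K$ are large in terms of $\epsilon$, the mixture of Theorem~\ref{thm:construction} meets all three budgets. Pad the means with zeros to reach dimension $d$.
\end{proof}

\begin{remark}\label{rem:pairwise}
Suppose a hierarchy is certified pairwise: at each time $T_\ell$, two noised components are within $1/4$ in TV if they share a cell of $\cP_\ell$, and at least $3/4$ apart otherwise. Then some distance between noised means shrinks by a constant factor in each gap. So $\delta_\ell\gtrsim1$ and $H\lesssim\ln R$.

Compare our construction with $J=1$, which attains depth of order $R^{1/3}$ with equal weights and means of equal norm, the normalization of \citet{LC24}. At every $T_\ell$, all amplitudes are at least $\sqrt\Delta/100$. So \emph{every} two components are at TV distance $1-e^{-\Omega(h^2)}$ throughout the hierarchy. For $\ell\ge1$, each component is also that far from the noised sub-mixture of its own cell, as one sees by projecting onto its $\ell$-th codeword. The experiment resamples the cell all the same.
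\end{remark}

\section{Conclusion}

For identity-covariance Gaussian mixtures, we have determined the optimal depth of hierarchical sampling up to constant factors. The number of length scales in the data does not limit the depth, since polynomially many windows fit within one scale. What limits it is that a gap $\delta$ between levels costs $\delta^{-2}$ in both entropy and energy, while a cell that is resampled afresh must look like a single Gaussian.

\paragraph{Limitations and future directions.} Definition~\ref{def:hierarchy} attaches one time to each level. This fits the mixture trees of \citet{LC24}, whose distances are prescribed level by level, although their theorem is stated one leaf at a time. Our upper bound does not cover times that vary between branches, or a hierarchy that works for one leaf only. It also uses that the components are identity-covariance Gaussians, and the optimal depth for general log-concave components is open. We have not optimized the dependence on $\epsilon$ in Theorem~\ref{thm:main} or the exponents in Theorem~\ref{thm:rigid}. Finally, our deepest examples use superpolynomially large codebooks. It would be interesting to know what depth is possible when the score must be efficiently computable.

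\appendix
\section{Deferred proofs}

\subsection{Proofs of Lemmas~\ref{lem:tails} and~\ref{lem:cov}}\label{app:tails}

Translate so that $c=0$, and write $A=A(0,\lambda)$.

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Assume $M\ne0$. Let $\tau=2\norm M_F\sqrt s+2\norm M_\op s$ and $D=\{y:\ip{y}{My}\ge\operatorname{tr}M+\tau\}$. By Eq.~\eqref{eq:LM}, $\gamma(D)\le e^{-s}$, and so
\[
\Prob(Y\in D,\ L_0(Y)\le e^\lambda)\le e^{\lambda-s}.
\]
Suppose $u\in A$ and $r\triangleq\ip{u}{Mu}>100\tau$. The variable $\ip{u+Z}{M(u+Z)}$ has mean $\operatorname{tr}M+r$ and variance $2\norm M_F^2+4\norm{Mu}^2\le\tau^2/2+2\tau r$. By Chebyshev's inequality, $u+Z\in D$ with probability at least $3/4$. Given $U=u$, the event in the display therefore has probability at least $1/4$. Integrating over such $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Integrating the tail bound of Lemma~\ref{lem:tails} over $s\ge\lambda$ gives
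\begin{equation}\label{eq:quad}
\int\ip{u}{Mu}\,\nu_A(\D u)\lesssim\norm M_F\sqrt\lambda+\norm M_\op\lambda\qquad\text{for all }M\succeq0.
\end{equation}
In particular $\Sigma$ is finite. We first bound $\norm\Sigma_\op$. Fix a unit vector $v$ and let $\xi=\ip{v}{U-\widetilde U}^2$. Both $Y-U$ and $Y-U'$ have law $\gamma$, so $\E\ip{v}{U-U'}^2\le4$. Since $f(\nu)\le\epsilon$,
\[
\E\min(\xi,1600\lambda)\le4+1600\epsilon\lambda.
\]
Lemma~\ref{lem:tails} with $M=vv^\top$ gives $\Prob(U,\widetilde U\in A,\ \xi>1600s)\le8e^{\lambda-s}$ for $s\ge1$. So $\E[(\xi-1600\lambda)_+;\,U,\widetilde U\in A]\lesssim1$. Hence
\[
2\ip{v}{\Sigma v}=\E[\xi\mid U,\widetilde U\in A]\lesssim1+\epsilon\lambda.
\]
Now take $M=\Sigma$ in Eq.~\eqref{eq:quad}. The left side is at least $\norm\Sigma_F^2$, so $\norm\Sigma_F^2\lesssim\norm\Sigma_F\sqrt\lambda+\lambda+\epsilon\lambda^2$. The lemma follows.
\end{proof}

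\subsection{Proof of Theorem~\ref{thm:rigid}(b)}\label{app:converse}

Assume $c=0$ and $\eta\le1$. Write $L=L_0$, $s=\sqrt\eta$ and $W=\ip{U}{\widetilde U}$. Let $D$ be the set of $y$ with $L(y)\le1+s$ and $L(-y)\le1+s$. Since $\int(L-1)_+\,\D\gamma\le\eta$, we have $\gamma(D)\ge1-2s$. Applying the hypothesis twice shows that each of $U\pm\widetilde U+Z$ is within $2\eta$ of $\gamma$. So the event $\cE$ that both lie in $D$ has probability $1-O(s)$. By Eq.~\eqref{eq:gauss},
\[
\E\bigl[e^{\pm W};\ U\pm\widetilde U+Z\in D\bigr]=\int_DL(y)L(\pm y)\varphi(y)\,\D y\le(1+s)^2.
\]
Thus $\E[\cosh W;\cE]\le(1+s)^2$, and $\E[W^2;\cE]\lesssim s$. By data processing and Lemma~\ref{lem:change},
\[
f(\nu)\le\TV(P,Q_0)=\E\Bigl(1-\frac{e^W}{L(U+\widetilde U+Z)}\Bigr)_+\le\Prob(\cE^c)+s+\E[|W|;\cE]\lesssim\eta^{1/4}.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $J_1=\lceil\Delta\rceil$. Draw $u_{j,b}$ for $j\le J_1$ independently and uniformly from the unit sphere, and extend periodically in $j$. A uniform unit vector satisfies $\E e^{\ip uv}\le e^{\norm v^2/(2m)}$.

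Property (i) is trivial when $|j-k|\ge J_1$. By a Chernoff bound, some two of the independent vectors have inner product above $\Delta^{-1/2}$ in absolute value with probability at most
\[
2(J_1B)^2e^{-m/(2\Delta)}\le2J_1^2e^{\Delta-\Delta^{3/2}/2}.
\]
This tends to zero as $B\to\infty$.

For (ii), the function $\psi(y)=\exp(\min\{y,\Delta/8\})$ is $B^{1/4}$-Lipschitz. We use the contraction principle~\citep[Chapter~4]{LT91}: for independent random signs $\sigma_b$ and a bounded set $\mathcal T\subset\R^B$, one has $\E\sup_{y\in\mathcal T}\sum_b\sigma_b\psi(y_b)\le\mathrm{Lip}(\psi)\,\E\sup_{y\in\mathcal T}\sum_b\sigma_by_b$. With symmetrization, it gives
\[
\E\sup_{\norm v\le3\Delta}\Bigl(\frac1B\sum_b\psi(\ip{u_{j,b}}{v})-\E\psi(\ip uv)\Bigr)\le2B^{1/4}\cdot\frac{3\Delta}{B}\,\E\Bigl\|\sum_b\sigma_bu_{j,b}\Bigr\|\le6\Delta B^{-1/4}.
\]
The supremum is nonnegative, as $v=0$ shows. By Markov's inequality, it is at most $\Delta^{-1/2}$ for all $j\le J_1$ with probability tending to one. Finally, $\E\psi(\ip uv)\le e^{9\Delta^2/(2m)}\le1+9/\sqrt\Delta$ for large $B$. \hfill$\square$

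\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

\paragraph{Reduction to first moments.} All expectations are under $Q_a$. Let $c=s(a)-x$. For a label $b\in[B]^J$, let $\xi_b=s(b)-c$. Put $x'=\xi_{a'}$ and $z=x+x'$, so that $Y=c+z+Z$. By Eq.~\eqref{eq:gauss}, the ratio of the densities of $P_a$ and $Q_a$ on the support of $Q_a$ is $e^{\ip{x}{x'}}/L$, where
\[
L=B^{-j_*}\sum_{b\in[B]^J}e^{\ip{\xi_b}{z}}\,\Lambda_b,\qquad\Lambda_b=e^{\ip{\xi_b}{Z}-\norm{\xi_b}^2/2}.
\]
Weighting by $\Lambda_b$ turns the law of $Z$ into $\cN(\xi_b,\Id)$. For any event $\cE$, H\"older's inequality with exponents $2,4,4$ gives
\begin{equation}\label{eq:holder}
\Aff(P_a,Q_a)=\E\bigl[e^{\ip{x}{x'}/2}L^{-1/2}\bigr]\ge\frac{Q_a(\cE)^2}{\sqrt{\E[\one_\cE L]\ \E[\one_\cE e^{-\ip{x}{x'}}]}}.
\end{equation}
Let $\cE$ be the event that the following hold, where (E1) and (E2) are omitted if $j_*=0$.
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
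\item $a'_{j_*}\ne a_{j_*}$.
\item $\ip{u_{j_*,k}}{Z}\le g/4$ for both $k\in\{a_{j_*},a'_{j_*}\}$.
\item $\ip{u_{j,a_j}}{Z}\ge-(j-j_*)g/4$ for every $j>j_*$.
\end{enumerate}
Gaussian tail bounds give $Q_a(\cE^c)\le1/B+O(e^{-g^2/32})$. It remains to bound both expectations in the denominator of Eq.~\eqref{eq:holder} by $1+O(\zeta)$.

\paragraph{Two estimates.} Write $\alpha=\alpha_{j_*}\le\sqrt\Delta$, with $\alpha=0$ if $j_*=0$. Then $\norm x\le1.05\alpha$ and $\norm z\le2.1\alpha$. By Lemma~\ref{lem:code}(i), for any codeword $u$ of level $j$ and any label $b$,
\begin{equation}\label{eq:cross}
\sum_{k<j}\alpha_k|\ip{u}{u_{k,b_k}}|\le\frac{\alpha_j}{\sqrt\Delta}\sum_{i\ge1}50^{-i}=\frac{\alpha_j}{49\sqrt\Delta}.
\end{equation}
Next let $v\in\{z,-x\}$. The vector $\alpha v/100$ has norm at most $\Delta/8$, so the minimum in Lemma~\ref{lem:code}(ii) has no effect on it. For $j<j_*$ we have $100\alpha_j/\alpha\le1$, and Jensen's inequality gives
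\begin{equation}\label{eq:fine}
\prod_{j<j_*}\frac1B\sum_{k\in[B]}e^{\alpha_j\ip{u_{j,k}}{v}}\le\prod_{j<j_*}(1+\zeta)^{100\alpha_j/\alpha}\le(1+\zeta)^2.
\end{equation}

\paragraph{Labels that agree with $a$ above $j_*$.} If $j_*=0$, then $x=x'=0$, and the only such label contributes exactly $1$ to $L$. Suppose $j_*\ge1$.

For $k\ne a_{j_*}$, Lemma~\ref{lem:code}(i) and Eq.~\eqref{eq:cross} give $\alpha|\ip{u_{j_*,k}}{x}|\le1.1\sqrt\Delta\le\Delta/16$. The same holds for $x'$ when $k\ne a'_{j_*}$. So Lemma~\ref{lem:code}(ii) at level $j_*$ and Eq.~\eqref{eq:fine} have two consequences. With $v=-x$, they give
\[
\E[\one_\cE e^{-\ip{x}{x'}}]\le(1+\zeta)^3.
\]
With $v=z$ and $a'$ fixed, they show that the labels with $b_{j_*}\notin\{a_{j_*},a'_{j_*}\}$ contribute at most $(1+\zeta)^3$ to $\E[\one_\cE L\mid a']$.

Now fix $a'$ satisfying (E1). Let $b_{j_*}\in\{a_{j_*},a'_{j_*}\}$, and put $u=u_{j_*,b_{j_*}}$. Then $\alpha\ip uz\le\alpha^2+2\sqrt\Delta$ and $\ip{u}{\xi_b}\ge\alpha-1$. By (E2),
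\[
\E[\one_\cE\Lambda_b\mid a']\le\E\bigl[e^{\alpha(g/4-\ip uZ)}\Lambda_b\bigr]\le e^{\alpha g/4-\alpha^2/2+\alpha}.
\]
Since $1/B=e^{-\Delta/2}$ and $\alpha^2\le\Delta-g\sqrt\Delta$, these labels contribute at most
\[
2(1+\zeta)^2\exp\Bigl(-\frac\Delta2+\frac{\alpha^2}2+\frac{\alpha g}4+3\sqrt\Delta\Bigr)\le2(1+\zeta)^2e^{(3-g/4)\sqrt\Delta}\lesssim e^{-\sqrt\Delta}.
\]

\paragraph{All other labels.} Fix $a'$. Group the remaining labels $b$ by the largest index $j=j_*+r$ with $b_j\ne a_j$, where $r\ge1$. The group has at most $B^{j_*+r}$ members. Put $u=u_{j,a_j}$. By (E3),
\begin{equation}\label{eq:outside}
\E[\one_\cE\Lambda_b\mid a']\le\exp\Bigl(-\tfrac12\bigl(-\ip{u}{\xi_b}-rg/4\bigr)_+^2\Bigr).
\end{equation}

Suppose first that $\alpha_j\ge10^r\sqrt\Delta$, which always holds when $r\ge2$. Then $\norm{\xi_b}\le2.1\alpha_j$ and $\norm z\le0.021\alpha_j$, so $\ip{\xi_b}{z}\le0.045\alpha_j^2$. We also have
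\[
-\ip{u}{\xi_b}\ge\alpha_j\bigl(1-\Delta^{-1/2}-\tfrac2{99}\bigr)\ge0.95\alpha_j,\qquad rg/4\le\alpha_j/40,\qquad B^r\le e^{0.005\alpha_j^2}.
\]
The right side of Eq.~\eqref{eq:outside} is at most $e^{-0.4\alpha_j^2}$, so the group contributes at most $e^{-\alpha_j^2/3}\le e^{-100^r\Delta/3}$. The sum over $r$ is $O(e^{-\Delta})$.

In the remaining case, $r=1$ and $\sqrt\Delta+g\le\alpha_j<10\sqrt\Delta$. Here
\[
\xi_b=\alpha_j(u_{j,b_j}-u)+x'',\qquad x''=\sum_{k\le j_*}\alpha_ku_{k,b_k}.
\]
Since $\alpha\le\sqrt\Delta/10$, we have $\norm{\alpha z}\le\Delta/8$. By Lemma~\ref{lem:code}(ii) and Eq.~\eqref{eq:fine}, the average of $e^{\ip{x''}{z}}$ over $b_1,\dots,b_{j_*}$ is then at most $(1+\zeta)^3$. Lemma~\ref{lem:code}(i) and Eq.~\eqref{eq:cross} give
\[
\alpha_j|\ip{u_{j,b_j}-u}{z}|\le\frac{4\alpha_j^2}{49\sqrt\Delta}\le9\sqrt\Delta,\qquad-\ip{u}{\xi_b}-\frac g4\ge\alpha_j-11-\frac g4\ge\sqrt\Delta+\frac g2.
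\]
By Eq.~\eqref{eq:outside}, this group contributes at most
\[
(1+\zeta)^3\,B\,e^{9\sqrt\Delta}\,e^{-(\sqrt\Delta+g/2)^2/2}\le(1+\zeta)^3e^{(9-g/2)\sqrt\Delta}\lesssim e^{-\sqrt\Delta}.
\]

Altogether $\E[\one_\cE L]\le(1+\zeta)^3+O(e^{-\sqrt\Delta})=1+O(\zeta)$. Eq.~\eqref{eq:holder} completes the proof. \hfill$\square$

\end{document}
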